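# Tight Bounds for Multi-Task Learning with Different Sample Sizes and Different Task Complexities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the fast-rate PAC-Bayesian bounds of Zakerinia and Lampert (2025) for unbalanced multi-task learning can be improved. These bounds depend on the sum of one shared complexity and $n$ task-specific ones. We show that their task-centric kl-bound is optimal among bounds that depend on this sum, apart from logarithmic terms. Keeping the summands apart, however, can turn a guarantee of constant order into a vanishing one. The natural way to do so, in which each task pays only for its own complexity, is false by a polynomial factor. Instead, the first nat of each task's complexity, and no more, leaks to other tasks of similar size. We prove an explicit fast-rate bound that expresses this leak through three separately sorted sequences. We also prove lower bounds that match it up to absolute constants in two broad regimes, for both the task-centric and the sample-centric risk.

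## 1 Introduction

Multi-task learning (MTL) typically trains one component that all tasks share and one small component per task. In applications, tasks differ in how much data they have, and therefore also in how far they are adapted. A large client may receive extensive fine-tuning, while a small one uses the shared model unchanged.

Zakerinia and Lampert (2025) gave the first fast-rate PAC-Bayesian bounds for tasks with different sample sizes. Their bounds *pool* all complexity terms, so information spent on a data-rich task is treated as if it could have been used to overfit a data-poor one. The bounds are also implicit, and the authors ask whether more explicit ones exist.

In this work, we ask how much of this pooling is necessary. A first answer is elementary: if every task is charged a logarithmic overhead, none of it is. That overhead does not vanish as the number of tasks grows, however, so it can erase the benefit of MTL when most tasks are barely adapted.

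Without the overhead, the answer changes. **The complexities cannot be separated completely**: adapting some tasks can make other tasks overfit, even tasks whose posterior equals the prior. On the other hand, **only the first nat of each task's complexity has this effect, and only on tasks of similar size**.

In summary, our main contributions are **an explicit fast-rate bound that quantifies this leak (Theorem 3.3) and matching lower bounds (Theorem 3.4)**. We also give examples in which the improvement over the pooled bounds is unbounded.

## 2 Background

**Multi-task learning.** There are $n$ tasks with independent training sets $S_i\sim D_i^{m_i}$ and losses in $[0,1]$. We write $M=\sum_i m_i$, and $m_{\min}$ and $m_{\rm h}$ for the minimum and the harmonic mean of the $m_i$. Task $i$ receives a posterior $Q_i$ over a model set $\mathcal F$, with risk $R_i$ and training risk $\hat R_i$. We set $\hat r=(\hat R_1,\dots,\hat R_n)$ and
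$$R=\sum_i\alpha_iR_i,\qquad \hat R=\sum_i\alpha_i\hat R_i .$$
The weights are $\alpha_i=1/n$ (*task-centric*) or $\alpha_i=m_i/M$ (*sample-centric*). Unless stated otherwise, our results hold for both.

**PAC-Bayesian multi-task bounds.** A hyper-prior $\mathcal P$ over priors is fixed in advance, and the learner chooses a hyper-posterior $\mathcal Q$. The complexities are
$$K_0=\mathrm{KL}(\mathcal Q\|\mathcal P),\qquad k_i(P)=\mathrm{KL}(Q_i\|P),\qquad K_i=\mathbb E_{P\sim\mathcal Q}\,k_i(P).$$
Let $\mathrm{kl}(q|p)$ be the KL divergence between Bernoulli distributions with means $q$ and $p$.

**Theorem 2.1** (Zakerinia and Lampert, 2025). *With probability at least $1-\delta$, for all $\mathcal Q,Q_1,\dots,Q_n$,*
$$\sum_{i=1}^n m_i\,\mathrm{kl}(\hat R_i|R_i)\le K_0+\sum_{i=1}^nK_i+\log\frac1\delta+\sum_{i=1}^n\log(2\sqrt{m_i}).\tag{1}$$

Their Catoni-style, sample-centric and standard-rate bounds use the same sum of complexities. Bounds such as those of Pentina and Lampert (2014) and Rothfuss et al. (2021) are linear in the $K_i$, with coefficients fixed in advance. Closest to our aim, Amit and Meir (2018) put each $K_i$ under its own square root. Their bound has the standard rate, and every root also contains $K_0+\log(2nm_i/\delta)$.

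**Lower bounds.** Foong et al. (2021) study the limits of single-task PAC-Bayesian bounds. Hanneke and Xu (2026) prove multi-task lower bounds for the different problem of adapting to a target task. Several of our constructions use many models with independent losses, a classical way to show that Occam bounds are tight (Langford, 2005; see also Zhu et al., 2025).

**Notation.** We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The $l$-th largest entry of a vector $x$ is $x_{(l)}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Suprema over posteriors are assumed to be measurable.

## 3 Multi-task learning with different task complexities

We first treat the case in which a logarithmic overhead per task is acceptable. We then show what fails without it, and give the corrected bound and the lower bounds. All proofs are in the appendix.

### 3.1 Complexities do not have to be pooled

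**Theorem 3.1.** *(a) With probability at least $1-\delta$, for all $\mathcal Q,Q_1,\dots,Q_n$,*
$$\sum_{i=1}^n\big(m_i\,\mathrm{kl}(\hat R_i|R_i)-K_i\big)_+\le K_0+\log\frac1\delta+\sum_{i=1}^n\log(2\sqrt{m_i}).\tag{2}$$
*(b) Let $\delta<1/2$, $K,k_i\ge0$, $q_i\in\{0,\frac1{m_i},\dots,1\}$ and $p_i\in(0,1)$ satisfy*
$$\sum_{i=1}^n\big(m_i\,\mathrm{kl}(q_i|p_i)-k_i\big)_+< K+\log\frac1{4\delta}-\sum_{i=1}^n\log(4m_i+4).$$
*Then there are tasks and a hyper-prior for which, with probability greater than $\delta$, some posteriors have $K_0\le K$ and, for all $i$, $K_i\le k_i$, $\hat R_i=q_i$ and $R_i=p_i$.*

**Discussion.** Inequality (2) implies (1), with the same constants. Its form resembles the bandit inequalities of Kaufmann and Koolen (2021), whose offsets depend only on the sample counts. Part (b) shows that (2) describes the possible risk vectors exactly, up to $O(\sum_i\log 2m_i)$ in the budget. Taking all $k_i=0$ in (b) shows that (1) is optimal in the same sense among bounds that depend only on $\hat r$ and, monotonically, on the total complexity.

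### 3.2 Complexities cannot be separated completely

For a single task with $m$ samples, training risk $r$ and complexity $k$, the usual fast rate is
$$\psi_m(r,k)=\min\Big\{1,\ \sqrt{rk/m}+k/m\Big\}.$$
For vectors $r,k$ and a budget $B$, define
$$\mathrm{Own}(r,k)=\sum_i\alpha_i\,\psi_{m_i}(r_i,k_i),\qquad \mathrm{Shared}(r,B)=\max_{e_i\ge0,\ \sum_ie_i\le B}\ \sum_i\alpha_i\,\psi_{m_i}(r_i,e_i).$$
Dropping the overhead from (2) would give
$$R-\hat R\ \lesssim\ \mathrm{Own}\big(\hat r,(K_i)_{i=1}^n\big)+\mathrm{Shared}\big(\hat r,K_0+\log\tfrac1\delta\big).\tag{3}$$
This looks plausible, because the fluctuations of unadapted tasks should average out. It is false.

**Lemma 3.2.** *Let $m_1=\dots=m_n=m=n$. There are tasks, a hyper-prior and a learner with $K_0=0$, and with $K_i\le\log2$ and $\hat R_iK_i=0$ for all $i$, such that $R-\hat R\ge 1/(15\sqrt m)$ with probability tending to one as $m\to\infty$.*

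**Discussion.** Here the right side of (3) is $O(1/m)$, so logarithmic factors cannot repair it. The learner keeps the prior on the tasks where the prior happens to look good, and moves to a perfect model on the others. The whole generalization gap then lies on tasks of complexity zero. The cost of selecting these tasks appears only in the complexities of the others.

### 3.3 An explicit fast-rate bound

Group the tasks into the nonempty *size classes* $G_j=\{i:2^j\le m_i<2^{j+1}\}$. Let $n_j=|G_j|$, $M_j=\sum_{i\in G_j}m_i$ and $\alpha_{[j]}=\min_{i\in G_j}\alpha_i$. Let $r_{j,(l)}$ and $k_{j,(l)}$ be the $l$-th largest entries of $r$ and of $k$ within $G_j$. The two vectors are sorted *separately*, so these entries usually belong to different tasks. Define
$$\mathrm{Leak}_j(r,k)=\alpha_{[j]}\sum_{l=1}^{n_j}\sqrt{k_{j,(l)}\wedge1}\ \ \psi_{2^j}\Big(r_{j,(l)},\ \log\frac{en_j}{l}\Big),\qquad \Omega=\sum_j\log(2M_j).$$

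**Theorem 3.3.** *For any fixed hyper-prior and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $\mathcal Q,Q_1,\dots,Q_n$,*
$$R-\hat R\ \lesssim\ \mathrm{Own}\big(\hat r,(K_i)_{i=1}^n\big)+\mathrm{Shared}\big(\hat r,K_0+\log\tfrac1\delta+\Omega\big)+\mathbb E_{P\sim\mathcal Q}\sum_j\mathrm{Leak}_j\big(\hat r,k(P)\big).\tag{4}$$

**Discussion.** The overhead $\Omega=O(\log^2 2M)$ has one term per size class, rather than one per task. For the task-centric risk,
$$\mathrm{Own}(r,k)\le\frac1n\sum_i\Big(\sqrt{\frac{r_ik_i}{m_i}}+\frac{k_i}{m_i}\Big),\qquad \mathrm{Shared}(r,B)\le\frac1n\sqrt{B\sum_i\frac{r_i}{m_i}}+\frac{B}{n\,m_{\min}}.$$
At zero training risk, a common task complexity $k\ge1$ therefore costs $O(k/m_{\rm h})$. Only the shared budget is divided by the smallest sample size.

The leak is the only term in which one task's complexity meets another task's risk, and it stops growing at $k_i=1$. The weights $\log(en_j/l)$ are familiar from the analysis of SLOPE (Bellec et al., 2018). As there, they account for selecting the $l$ luckiest of $n_j$ independent fluctuations.

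The proof compares each tuple of posteriors with a data-independent tuple that has nearly the same sorted risks and sorted complexities. The two tuples may assign these values to different tasks, which is why the vectors are sorted separately.

### 3.4 Matching lower bounds

A *profile* consists of $r\in[0,\frac12]^n$, $k\in[0,\infty)^n$ and $K\ge0$. Posteriors *fit* the profile if $\mathcal Q$ is a point mass, $K_0\le K$, and some permutation $\sigma$ that preserves the size classes satisfies
$$\hat R_i\le r_{\sigma(i)}\quad\text{and}\quad K_i\le k_{\sigma(i)}\qquad\text{for all }i.$$
The permutation lets the learner decide from the data which tasks to adapt.

Let $\mathrm{Gap}_\delta(r,k,K)$ be the supremum of all $\varepsilon$ such that, for some tasks and hyper-prior, fitting posteriors with $R-\hat R\ge\varepsilon$ exist with probability greater than $\delta$. No valid bound, however it is proved, can promise a smaller gap for all fitting posteriors.

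Call a size class *regular* if at least one of the following holds:

- **(A)** Its $r_i$ are positive and within a factor of two of each other. Its $k_i$ are arbitrary.
- **(B)** More than half of its $k_i$ are at least $1$. Its $r_i$ may vary freely.

**Theorem 3.4.** *There is an absolute constant $\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $B=K+\log\frac1\delta$. Suppose that for all $j$ and $i\in G_j$, either $r_i=0$ or $r_i\ge2^{-j}\log(en)$. Then*
$$\mathrm{Gap}_\delta(r,k,K)\ \gtrsim\ \mathrm{Own}(r,k)+\mathrm{Shared}(r,B)+\sum_{j:\ G_j\text{ regular}}\mathrm{Leak}_j(r,k).$$
*Finite model sets and losses in $\{0,1\}$ suffice.*

All terms in (4) are monotone, and permutations within size classes change them by at most a constant factor. Also $\mathrm{Shared}(r,2B)\le2\,\mathrm{Shared}(r,B)$. The two theorems therefore combine as follows.

**Corollary 3.5.** *If, in addition, all size classes are regular and $B\ge\Omega$, then*
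$$\mathrm{Gap}_\delta(r,k,K)\ \asymp\ \mathrm{Own}(r,k)+\mathrm{Shared}(r,B)+\sum_j\mathrm{Leak}_j(r,k).$$

**Discussion.** Case (A) shows that the logarithmic weights and the factor $\sqrt{k\wedge1}$ are necessary. Case (B) shows that separate sorting is necessary: once most tasks of a class are adapted, even its unadapted tasks pay the full leak. Taking $r=k=0$ and $B\le m_{\min}$ shows that the task-centric term $B/(nm_{\min})$ is necessary too.

## 4 Meta-learning with different task complexities

Theorem 3.1 also improves the task-centric meta-learning bound of Zakerinia and Lampert (2025). In their setting, tasks are drawn i.i.d. from an environment, and $\pi$ and $\rho$ are a meta-prior and a meta-posterior over algorithms. Each algorithm $A$ has a fixed hyper-prior $\mathcal P(A)$ and a hyper-posterior $\mathcal Q(A)$. Let $\hat R_i(\rho)$ be the training risk of $A(S_i)$ averaged over $A\sim\rho$, and set
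$$K_0=\mathrm{KL}(\rho\|\pi)+\mathbb E_{A\sim\rho}\mathrm{KL}(\mathcal Q(A)\|\mathcal P(A)),\qquad K_i=\mathbb E_{A\sim\rho}\mathbb E_{P\sim\mathcal Q(A)}\mathrm{KL}(A(S_i)\|P).$$

**Corollary 4.1.** *Let $U$ be the supremum of $\frac1n\sum_iR_i$ subject to (2), with $\hat R_i(\rho)$ in place of $\hat R_i$ and $\delta/2$ in place of $\delta$. With probability at least $1-\delta$, for all $\rho$ and $\mathcal Q(\cdot)$, the expected risk of $\rho$ on a new task is at most*
$$\sup\Big\{p:\ n\,\mathrm{kl}(U|p)\le\mathrm{KL}(\rho\|\pi)+\log\frac{4\sqrt n}{\delta}\Big\}.$$

Their bound is the same expression with (1) in place of (2), so it is never smaller.

## 5 Examples

Both examples use the task-centric risk and a fixed $\delta\le\delta_0$.

**Large tasks are adapted more.** Let $n\ge m\ge2$ and $K_0=n$, and let all training risks be zero. Half of the tasks have $m$ samples and complexity $1$. The others have $m^2$ samples and complexity $m$.

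Theorem 3.3 gives $R=O(1/m)$, which is optimal by Theorem 3.4. Inequality (1) allows every small task to have risk $1-1/e$, so it certifies nothing below $0.31$. The same risk vector satisfies all task-centric Catoni-style constraints of Zakerinia and Lampert, so intersecting their constraints does not help. The bound of Amit and Meir does not vanish either, because it charges $K_0$ to every task.

**Few tasks are adapted.** Let all tasks have $m$ samples, with $m$ polynomial in $n$, and training risk at most $r\in[\log(en)/m,\frac12]$. Let $K=\log(2nm)$. Suppose that $s\ge\sqrt n$ tasks have complexity $1$ and the others have complexity $0$. Corollary 3.5 gives
$$\mathrm{Gap}_\delta\asymp\sqrt{\frac rm}\cdot\frac sn\sqrt{\log\frac{en}{s}}.$$
If only the total complexity is known, the worst-case gap is $\gtrsim\sqrt{r/m}\cdot\sqrt{s/n}$, by Theorem 3.4 with $k=0$ and shared complexity $K+s$. At $s=\sqrt n$, pooling thus loses a factor of order $n^{1/4}/\sqrt{\log n}$. When the training risks equal $r$, the per-task overhead keeps both (1) and (2) at a gap $\gtrsim\sqrt{r/m}$.

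## 6 Conclusion

Fast-rate bounds for unbalanced MTL can be improved by unbounded factors by keeping the task complexities apart. The improvement stops short of complete separation, because one nat per task leaks to tasks of similar size. We determined the order of this leak for regular size classes.

Our results have limitations. We did not optimize the constants in Theorem 3.3, so (2) is the bound to use numerically. Theorem 3.4 excludes positive risk levels below $2^{-j}\log(en)$. We also do not claim that $\Omega$ is necessary, or that $\mathrm{Leak}_j$ is tight for classes that are not regular.

## A Proofs

### A.1 Auxiliary lemmas

We use the following known facts.

- **(F1)** Change of measure: $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h$.
- **(F2)** Let $X$ be the mean of $m$ i.i.d. variables in $[0,1]$ with expectation $p$. Then $\mathbb E e^{m\,\mathrm{kl}(X|p)}\le2\sqrt m$ (Maurer, 2004; Germain et al., 2015), and $\Pr(m\,\mathrm{kl}(X|p)\ge x)\le2e^{-x}$ (Hoeffding, 1963).
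- **(F3)** For independent $X_i\ge0$, with probability at least $1-e^{-x}$, $\sum_i(\mathbb EX_i-X_i)\le(2x\sum_i\mathbb EX_i^2)^{1/2}$ (Maurer, 2003).
- **(F4)** The sum of the termwise products of three nonnegative sequences is largest when all three are sorted in the same order (Ruderman, 1952).
- **(F5)** Let $mX\sim\mathrm{Bin}(m,p)$. Then $\Pr(X=q)\ge e^{-m\,\mathrm{kl}(q|p)}/(m+1)$ for $mq\in\{0,\dots,m\}$ (Cover and Thomas, 2006). If $p>1/m$, then $\Pr(X\ge p)>1/4$ (Greenberg and Mohri, 2014).
- **(F6)** The union of $N$ independent events, each of probability at least $\gamma$, has probability at least $1-e^{-N\gamma}\ge\frac12\min\{1,N\gamma\}$.

In our constructions, each task may have its own finite model set and its own prior. To put this in the form of Section 2, take the product of the model sets and of the priors. Let the loss of task $i$ depend only on coordinate $i$, and let $Q_i$ alter only that factor of the prior. All risks and complexities are unchanged. A data point is the vector of the losses of all models.

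**Lemma A.1.** *Let $\Pr_q$ and $\Pr_p$ be laws of independent Bernoulli losses, $m_i$ of them for task $i$, with means $q_i\le\frac12$ and $p_i=q_i+b_i\in[q_i,\frac34]$ respectively. With the convention $0/0=0$, every event $E$ satisfies*
$$\Pr\nolimits_p(E)\ge\Pr\nolimits_q(E)^2\exp\Big(-4\sum_im_ib_i^2/p_i\Big).$$
*For one task, $\Pr_p(\hat R\le q)\ge\frac1{16}e^{-4mb^2/p}$. If $b=\frac14\psi_m(q,x/2)$, then $4mb^2/p\le x$.*

*Proof.* Under $\Pr_p$, the likelihood ratio has second moment $\prod_i\big(1+\frac{b_i^2}{p_i(1-p_i)}\big)^{m_i}$. Cauchy–Schwarz gives the first claim.

The second claim follows from $\Pr_q(\hat R\le q)\ge\frac14$. For $m\ge3$ this is (F5) applied to $1-\hat R$. For $m\le2$ it holds because $(1-q)^m\ge\frac14$.

For the last claim, note that $b^2\le qx/(8m)$ or $b\le x/(4m)$, and that $p\ge\max\{q,b\}$. ∎

### A.2 Proofs of Theorem 3.1, Lemma 3.2 and Corollary 4.1

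*Proof of Theorem 3.1.* (a) Let $W_i(P)=\mathbb E_{f\sim P}\,e^{m_i\mathrm{kl}(\hat R_i(f)|R_i(f))}$. Convexity of kl and (F1) give
$$m_i\,\mathrm{kl}(\hat R_i|R_i)\le k_i(P)+\log W_i(P).$$
Average over $P\sim\mathcal Q$. Since $W_i\ge1$, we obtain $(m_i\mathrm{kl}(\hat R_i|R_i)-K_i)_+\le\mathbb E_{\mathcal Q}\log W_i$. By (F1), the sum of the right sides is at most $K_0+\log\mathbb E_{\mathcal P}\prod_iW_i$. By independence and (F2), the expectation of $\mathbb E_{\mathcal P}\prod_iW_i$ is at most $\prod_i2\sqrt{m_i}$. Markov's inequality completes the proof.

(b) Let $\mathcal P$ be uniform on $\lfloor e^K\rfloor$ priors. For task $i$, each prior is uniform on its own set of $\lfloor e^{k_i}\rfloor$ models, and all losses are independent Bernoulli$(p_i)$. By (F5) and (F6), a given prior contains a model with $\hat R_i=q_i$ with probability at least
$$\gamma_i=\frac{\exp\big(-(m_i\mathrm{kl}(q_i|p_i)-k_i)_+\big)}{4(m_i+1)}.$$
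Some prior does so for every task with probability at least $\frac12\min\{1,\frac12e^K\prod_i\gamma_i\}>\delta$. Take point masses on that prior and those models. ∎

*Proof of Lemma 3.2.* Let $f_0$ have loss zero and let $f_1$ have Bernoulli$(\frac12)$ loss. Let $P$ be uniform on $\{f_0,f_1\}$, and let $\mathcal Q=\mathcal P$ be the point mass at $P$. Put $X_i=\frac12-\hat R_i(f_1)$. Choose $Q_i=P$ if $X_i\ge0$, and the point mass at $f_0$ otherwise.

The claims on the complexities are immediate, and $R_i-\hat R_i=\frac12(X_i)_+$. We have $\mathbb EX_i^2=1/(4m)$ and $\mathbb EX_i^4\le3(\mathbb EX_i^2)^2$, so Hölder's inequality gives $\mathbb E|X_i|\ge1/(2\sqrt{3m})$. By symmetry,
$$\mathbb E(R-\hat R)=\tfrac14\mathbb E|X_1|>\frac1{14\sqrt m}.$$
The variance of $R-\hat R$ is at most $1/(16mn)$. Apply Chebyshev's inequality. ∎

*Proof of Corollary 4.1.* Condition on the $D_i$ and $m_i$, and repeat the proof of Theorem 3.1(a) with the pair $(A,P)$ in place of $P$. Convexity of kl moves the average over $A$ inside. With probability at least $1-\delta/2$, the average risk of $\rho$ on the training tasks is therefore at most $U$.

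Next, as in the proof of Zakerinia and Lampert, apply the single-task kl-bound to the $n$ tasks viewed as samples, with confidence parameter $\delta/2$. The upper inverse of kl is increasing in its first argument, so a union bound gives the claim. ∎

### A.3 The explicit upper bound

We treat one task, then one size class, and then the general case. For one task, write $\Delta(f)=R(f)-\hat R(f)$ and $\Delta(Q)=\mathbb E_Q\Delta$.

**Lemma A.2.** *Consider one task with $m$ samples, a fixed prior $P$ and a fixed set $H\subseteq\mathcal F$. Put*
$$a=P(H),\qquad b=\mathbb E_P[R\,1_{H^c}],\qquad \Delta^\circ=\mathbb E_P[\Delta\,1_{H^c}].$$
*There is a function $u\in[1,m]$ of the sample, with $\mathbb Ee^u\le9e$, such that the following holds for every $Q$. With $p=R(Q)$, $k=\mathrm{KL}(Q\|P)$ and $\kappa=k\wedge1$,*
$$\Delta(Q)-\Delta^\circ\lesssim\sqrt{\frac{p\,(k\wedge m)}m}+\sqrt{\frac{(p+b+u/m)(\kappa+a)\,u}{m}},\tag{5}$$
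$$p\lesssim\hat R(Q)+\frac{(k\wedge m)+u}{m}.\tag{6}$$

*Proof.* Let $Z(f)=\sqrt m\,\big|\sqrt{R(f)}-\sqrt{\hat R(f)}\big|$. Since $\mathrm{kl}(x|y)\ge(\sqrt x-\sqrt y)^2$, (F2) gives $\mathbb Ee^{Z(f)^2/2}\le3$. Moreover,
$$\Delta\le2Z\sqrt{R/m},\qquad|\Delta|\le2Z\sqrt{R/m}+Z^2/m,\qquad R\le2\hat R+2Z^2/m.\tag{7}$$
Let $\nu$ have density $1+1_H/a+R1_{H^c}/b$ with respect to $P$, omitting terms with a zero denominator. Its total mass is between $1$ and $3$. Define
$$u_0=1+\log\int e^{Z^2/2}d\nu,\qquad u=u_0\wedge m.$$
Then $u\ge1$ and $\mathbb Ee^u\le9e$.

If $u_0>m$, then (6) is trivial, and (5) follows from $\Delta(Q)-\Delta^\circ\le\|Q-P\|_1+a\le2\sqrt\kappa+\sqrt a$, by Pinsker's inequality.

Assume from now on that $u=u_0$, and put $Y=(Z^2/2-u)_+$. Then $Z^2\le2u+2Y$ and $\int e^Yd\nu\le4$. Hence
$$\mathbb E_Pe^Y\le4,\qquad\mathbb E_P[e^Y1_H]\le4a,\qquad\mathbb E_P[Re^Y1_{H^c}]\le4b.\tag{8}$$
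Together with (7), this gives
$$\mathbb E_P[\Delta^21_{H^c}]\lesssim(b+u/m)\,u/m.\tag{9}$$

If $k>m$, then (6) is trivial and $\kappa=1$. In that case (5) follows from $\Delta(Q)\le\sqrt p$ and from (9), which bounds $(\Delta^\circ)^2$.

So let $k\le m$, $g=dQ/dP$ and $\phi(g)=g\log g-g+1$. We use the elementary relations
$$\mathbb E_P\phi(g)=k,\qquad(\sqrt g-1)^2\le\phi(g),\qquad gY\le\phi(g)+e^Y.$$
They imply $\mathbb E_P(\sqrt g-1)^2\le k\wedge2\le2\kappa$ and $\mathbb E_QZ^2\le2u+2k+8$. The latter proves (6), by (7).

For (5), split $\Delta(Q)-\Delta^\circ=\mathbb E_P[(g-1_{H^c})\Delta]$ into three regions.

*The region $H$.* We have $Q(H)\le2a+4\kappa$ and $\mathbb E_P[gY1_H]\le k+4a$. Thus $\mathbb E_Q[Z^21_H]\lesssim k+(\kappa+a)u$. By (7) and Cauchy–Schwarz, the contribution is $\lesssim\sqrt{p\,(k+(\kappa+a)u)/m}$.

*The region $H^c\cap\{g\le9\}$.* Here $|g-1|\le4|\sqrt g-1|$. By Cauchy–Schwarz and (9), the contribution is $\lesssim\sqrt{\kappa\,(b+u/m)\,u/m}$.

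*The region $H'=H^c\cap\{g>9\}$.* Here $\phi(g)\ge\frac12g\log g\ge g$, so $Q(H')\le\kappa$. By (7), the contribution is
$$\lesssim m^{-1/2}\,\mathbb E_Q\big[\sqrt R\,(\sqrt u+\sqrt Y)1_{H'}\big].$$
We bound this expectation in three parts, each by Cauchy–Schwarz.

- The part with $\sqrt u$ is at most $\sqrt{p\kappa u}$.
- On $\{Y\le2\log g\}$, we have $gY\le4\phi(g)$, so the part with $\sqrt Y$ is at most $2\sqrt{pk}$.
- On $\{Y>2\log g\}$, we have $gY\le Ye^{Y/2}\le e^Y$, so it is at most $\big(Q(H')\,\mathbb E_P[Re^Y1_{H^c}]\big)^{1/2}\le2\sqrt{\kappa b}$.

Adding the three regions proves (5). ∎

**Lemma A.3.** *Fix a prior $P$, $N$ tasks with $m\le m_i<2m$ for an integer $m\ge1$, and weights $\omega_i\in[1,2]$. Let $x\ge0$, $t=x+\log(2Nm)$ and $\lambda_l=\log(eN/l)$. With probability at least $1-e^{-x}$, all posteriors satisfy*
$$\sum_i\omega_i(R_i-\hat R_i)\lesssim\sum_i\psi_m(\hat R_i,k_i)+\sum_l\sqrt{\kappa_{(l)}}\,\psi_m(\hat r_{(l)},\lambda_l)+\sqrt{\frac{t\|\hat r\|_1}m}+\frac tm,\tag{10}$$
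*where $k_i=k_i(P)$ and $\kappa_i=k_i\wedge1$.*

*Proof.* **Step 1: representatives.** Let $\eta=(2Nm)^{-2}$. For a tuple of posteriors, put $\tilde p_i=\max\{R_i,\eta\}$ and $\tilde\kappa_i=\max\{\kappa_i,\eta\}$. The *type* of the tuple records $\lceil\log_2\tilde p_{(l)}\rceil$ and $\lceil\log_2\tilde\kappa_{(l)}\rceil$ at the ranks $l=1,2,4,\dots$ up to $N$. This definition does not involve the samples.

Each record is a monotone sequence of length at most $\log_2(2N)$, with at most $\log_2(2/\eta)$ possible values. There are therefore at most $(4N/\eta)^2\le(2Nm)^8$ types.

For every type that occurs, fix one tuple $(Q_i')$ of that type, and mark its quantities by primes. Every tuple of the same type satisfies
$$\tilde p'_{(l)}\le2\tilde p_{(\lceil l/2\rceil)},\qquad\tilde\kappa'_{(l)}\le2\tilde\kappa_{(\lceil l/2\rceil)},\tag{11}$$
because there is a power of two between $\lceil l/2\rceil$ and $l$.

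Set $H_i=\mathcal F$ if $\kappa_i'=1$, and $H_i=\{dQ_i'/dP<\frac14\}$ otherwise. Lemma A.2 provides $a_i,b_i,\Delta_i^\circ$ and independent variables $u_i\in[1,2m]$. In both cases,
$$a_i\le4\tilde\kappa_i',\qquad b_i\le4\tilde p_i'.\tag{12}$$
In the second case, this follows from $(\sqrt{dQ_i'/dP}-1)^2\ge\frac14$ on $H_i$ and $P\le4Q_i'$ outside $H_i$.

**Step 2: concentration.** For a fixed type, each of the following holds with probability at least $1-e^{-9t}$:
$$\sum_i\omega_i\Delta_i^\circ\le\sqrt{72\,t\|b\|_1/m},\qquad\qquad\sum_{h\le l}u_{(h)}\le6l\lambda_l+9t\ \text{ for all }l.\tag{13}$$
The first is (F3), applied to the variables $\omega_i\,\mathbb E_{f\sim P}[\ell(f,z)1_{H_i^c}(f)]/m_i$ for $z\in S_i$, where $\ell$ is the loss. For the second, Markov's inequality and $\binom Nl\le e^{l\lambda_l}$ bound the failure probability by
$$\sum_l\binom Nl(9e)^le^{-6l\lambda_l-9t}\le e^{-9t}\sum_{l\ge1}e^{-l}\le e^{-9t}.$$
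Since $2(2Nm)^8e^{-9t}\le e^{-x}$, we may assume (13) for all types.

Let $l^*$ be the largest $l$ with $u_{(l)}>12\lambda_l$, or zero if there is none. If $l^*\ge1$, then $6l^*\lambda_{l^*}\le\frac12\sum_{h\le l^*}u_{(h)}$. Hence (13) gives
$$\sum_{l\le l^*}u_{(l)}\le18t,\qquad u_{(l)}\le12(\lambda_l\wedge m)\ \text{ for }l>l^*.\tag{14}$$

**Step 3: comparison with the representative.** For nonnegative vectors, let
$$T(v,y,z)=\sum_l\sqrt{v_{(l)}y_{(l)}z_{(l)}/m}.$$
By (F4), this is the maximum of $\sum_i\sqrt{v_iy_iz_i/m}$ over rearrangements of the three vectors. It is therefore monotone and subadditive in each argument. By (11),
$$T(\tilde p',y,z)\le2\sqrt2\,T(\tilde p,y,z),\qquad T(v,\tilde\kappa',z)\le2\sqrt2\,T(v,\tilde\kappa,z),\qquad\|\tilde p'\|_1\le4\|\tilde p\|_1.$$
Let $D$ be the left side of (10), which we may assume is positive, and put $\bar k_i=k_i\wedge m$. Sum (5) over the tasks, and use (12), (13) and these comparisons. This yields
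$$D\lesssim\sum_i\sqrt{R_i\bar k_i/m}+T(\tilde p+u/m,\tilde\kappa,u)+\sqrt{t\|\tilde p\|_1/m}.\tag{15}$$

**Step 4: passing to training risks.** By (6) and $\eta\le u_i/m$, we have $\tilde p_i+u_i/m\lesssim\hat R_i+(\bar k_i+u_i)/m$. Insert this into the first two terms of (15). Bound the mixed terms by
$$\sqrt{\bar k_iu_i}\le\bar k_i+\sqrt{\kappa_i}\,u_i,\qquad\sqrt{\bar k_{(l)}\tilde\kappa_{(l)}u_{(l)}}\le\bar k_{(l)}+\sqrt{\tilde\kappa_{(l)}}\,u_{(l)}.$$
The first of these follows by considering $k_i\le1$ and $k_i>1$ separately. With (F4), the first two terms of (15) are then
$$\lesssim\sum_i\psi_m(\hat R_i,k_i)+\sum_l\sqrt{\tilde\kappa_{(l)}}\Big(\sqrt{\hat r_{(l)}u_{(l)}/m}+u_{(l)}/m\Big).$$

Write $F=\sqrt{t\|\hat r\|_1/m}+t/m$. By (14) and Cauchy–Schwarz, the ranks $l\le l^*$ contribute $\lesssim F$ to the last sum. The other ranks contribute
$$\lesssim\sum_l\big(\sqrt{\kappa_{(l)}}+\sqrt\eta\big)\,\psi_m(\hat r_{(l)},\lambda_l).$$
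The part with $\sqrt\eta$ is $\lesssim F$, because $\sum_l\lambda_l\le2N$ and $t\ge\log2$.

Finally, $\|\tilde p\|_1\le\sum_i\omega_iR_i+N\eta\le2\|\hat r\|_1+D+1/m$. The last term of (15) is thus $\lesssim F+\sqrt{tD/m}$. For any constant $C$ we have $C\sqrt{tD/m}\le D/2+C^2t/(2m)$. Moving $D/2$ to the left side proves (10). ∎

*Proof of Theorem 3.3.* Apply Lemma A.3 to $G_j$, with $m=2^j$ and $\omega_i=\alpha_i/\alpha_{[j]}$. Let $X_j(P)$ be the smallest $x\ge0$ for which (10), with its absolute constant, holds for all posteriors.

For fixed $P$, the variables $X_j(P)$ are independent and satisfy $\Pr(X_j(P)>x)\le e^{-x}$. Hence $\mathbb Ee^{X_j(P)/2}\le2$. By Markov's inequality and (F1), with probability at least $1-\delta$, all $\mathcal Q$ satisfy
$$\sum_j\mathbb E_{\mathcal Q}X_j\le2\Big(K_0+\log\frac1\delta+\sum_j\log2\Big).$$
The numbers $t_j=\mathbb E_{\mathcal Q}X_j+\log(2n_j2^j)$ therefore sum to at most $3(K_0+\log\frac1\delta+\Omega)$.

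Average (10), with $x=X_j(P)$, over $P\sim\mathcal Q$. By concavity, we may replace $k_i(P)$ by $K_i$ in the first term, and $t$ by $t_j$ in the last two. Let $\Sigma_j=\sum_{i\in G_j}\hat R_i$. Since the left side is at most $2n_j$, the last two terms may further be replaced by
$$\min\Big\{n_j,\ \sqrt{t_j\Sigma_j/2^j}+t_j/2^j\Big\}\le2\sum_{i\in G_j}\psi_{2^j}(\hat R_i,e_i).$$
Here $e_i=t_j/n_j$ if $t_j\ge2^j\Sigma_j$, and $e_i=t_j\hat R_i/\Sigma_j$ otherwise. In both cases $\sum_{i\in G_j}e_i=t_j$.

Multiply by $\alpha_{[j]}$ and sum over $j$. The inequalities $\psi_{2^j}\le2\psi_{m_i}$ and $\psi_m(r,3x)\le3\psi_m(r,x)$ give (4). ∎

### A.4 The lower bounds

*Proof of Theorem 3.4.* It suffices to bound each of the three terms separately by a multiple of $\mathrm{Gap}=\mathrm{Gap}_\delta(r,k,K)$. Set
$$\delta_0=2^{-33},\qquad\epsilon=2^{-12},\qquad q_i=\epsilon r_i,\qquad V=\sum_i\alpha_i^2q_i/m_i.$$
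If $V>0$, the choice $e_i=\alpha_i^2q_i/(m_iV)$ shows that
$$\sqrt V\le\mathrm{Shared}(q,1),\tag{16}$$
and this is trivial if $V=0$. Also, consider a model with Bernoulli$(\epsilon y)$ loss on $m$ samples, where $ym\ge\log(en)$. The multiplicative Chernoff bound gives
$$\Pr(\hat R>y)\le(e\epsilon)^{ym}\le2^{-10}/n.\tag{17}$$

**The shared term.** Let $(e_i)$ attain $\mathrm{Shared}(q,B/4)$. Put $b_i=\frac14\psi_{m_i}(q_i,e_i)$, $p_i=q_i+b_i$ and $\beta=\sum_i\alpha_ib_i$. Then $\beta\gtrsim\mathrm{Shared}(r,B)$, and $\beta\ge\sqrt V/4$ by (16).

Let $E$ be the event that $\hat R_i\le r_i$ for all $i$ and $\sum_i\alpha_i(\hat R_i-q_i)\le\beta/2$. Cantelli's inequality and (17) give $\Pr_q(E)\ge\frac1{65}-2^{-10}\ge2^{-7}$. By Lemma A.1, $\Pr_p(E)\ge2^{-14}e^{-B/2}$.

Take $\lfloor e^K\rfloor$ models with independent losses, each Bernoulli$(p_i)$ on task $i$. Let $\mathcal P$ be uniform on the point masses at these models. By (F6), some model satisfies $E$ with probability at least $2^{-16}\sqrt\delta>\delta$. Using this model for all tasks gives $K_0\le K$, $K_i=0$ and $R-\hat R\ge\beta/2$. Thus
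$$\sqrt V\le\mathrm{Shared}(r,B)\lesssim\mathrm{Gap}.\tag{18}$$

**A common form for the remaining constructions.** From now on, $\mathcal Q=\mathcal P$ is a point mass. Each construction fits the profile except with probability $2^{-10}$, by (17), and satisfies
$$R-\hat R\ge\sum_l\beta_l1_{E_l}+\xi.\tag{19}$$
Here the $\beta_l\ge0$ are constants, $\Pr(E_l)\ge2^{-7}$, $\mathbb E\xi=0$ and $\operatorname{Var}\xi\le V$.

The sum in (19) is at most $\sum_l\beta_l$ and has mean at least $2^{-7}\sum_l\beta_l$. It is therefore at least $2^{-8}\sum_l\beta_l$ with probability at least $2^{-8}$. By Chebyshev's inequality, $\xi\ge-32\sqrt V$ except with probability $2^{-10}$. All three requirements hold together with probability at least $2^{-9}>\delta$. With (18), we conclude that $\sum_l\beta_l\lesssim\mathrm{Gap}$.

A *two-model task of level $y$* has a model $f_0$ with loss zero, a model $f_1$ with Bernoulli$(\epsilon y)$ loss, and the uniform prior. *Tilting by $\theta\in[0,1]$* means giving $f_1$ the mass $(1+\theta)/2$. This has complexity at most $\theta^2$ and generalization gap $\frac{1+\theta}2\Delta(f_1)$.

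Consider $h\le n$ such tasks in $G_j$, with $y\ge2^{-j}\log(en)$. Call one of them *lucky* if
$$\Delta(f_1)\ge d_j(y,h):=\frac\epsilon4\sqrt{y\,2^{-j}\log(eh)}.$$
Since $d_j(y,h)\le\epsilon y$, Lemma A.1 applies with $p=\epsilon y$ and $b=d_j(y,h)$. Each task is lucky with probability at least $1/(16eh)$. By (F6), at least one is lucky with probability at least $2^{-7}$.

**The own term.** We construct each task $i\in G_j$ separately.

*Case $k_i\ge1$.* Put $b=\frac14\psi_{m_i}(r_i,k_i/2)$. The prior gives mass $\frac12$ to a zero-loss model. It spreads the rest uniformly over $\lfloor e^{k_i}/2\rfloor\ge e^{k_i}/4$ models with independent Bernoulli$(r_i+b)$ losses. Select one of the latter with training risk at most $r_i$ if possible, and the zero-loss model otherwise. The complexity is at most $k_i$, and the gap is never negative. By Lemma A.1 and (F6), the gap is at least $b$ with probability at least $2^{-7}$.

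*Case $k_i<1$ and $r_i=0$.* Take the previous construction for complexity $1$. Mix both its prior and its posterior with a further zero-loss model of weight $1-k_i$. This multiplies the complexity and the gap by $k_i$.

*Case $k_i<1$ and $r_i>0$.* Use a two-model task of level $r_i$. Tilt by $\sqrt{k_i}$ if it is lucky (with $h=1$), and keep the prior otherwise. Its gap is at least
$$\tfrac12\Delta_i(f_1)+\tfrac12\sqrt{k_i}\,d_j(r_i,1)\,1_{\text{lucky}}.$$
The first summand, multiplied by $\alpha_i$, goes into $\xi$. Since $r_i\ge1/m_i$, we have $\psi_{m_i}(r_i,k_i)\le2\sqrt{r_ik_i/m_i}$.

Altogether, (19) holds with $\beta_i\gtrsim\alpha_i\psi_{m_i}(r_i,k_i)$. Hence $\mathrm{Own}(r,k)\lesssim\mathrm{Gap}$.

**The leak.** For a regular class with $n_j=1$, $\mathrm{Leak}_j$ is at most a constant times that task's share of $\mathrm{Own}$. So consider a regular class with $n_j\ge2$. In case (A), call all its tasks *eligible*. In case (B), call those with $k_i\ge1$ eligible. The number $s$ of eligible tasks satisfies $s\ge2$ and $s>n_j/2$.

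Let $L=\lceil s/4\rceil$. The *leaders* $i_1,\dots,i_L$ are the tasks with the largest $k_i$ in case (A), and those with the largest $r_i$ in case (B), in decreasing order. Assign to leader $i_l$ a set of $h_l=\lceil\frac18\sqrt{s/l}\,\rceil$ *followers*. These sets are disjoint and consist of eligible tasks that are not leaders.

There are enough such tasks. If $s\le64$, then all $h_l=1$ and $2L\le s$. If $s>64$, then $L+\sum_lh_l\le2L+s/4\le s$. Note also that $L\ge n_j/8$ and $\log(eh_l)\gtrsim\log(en_j/l)$.

All tasks outside these groups get loss zero and keep their prior. Let $E_l$ be the event that some follower of $i_l$ is lucky, with $h=h_l$.

*Case (A).* Make all leaders and followers two-model tasks of level $y=\min_{i\in G_j}r_i$. On $E_l$, one lucky follower tilts by $\sqrt{k_{i_l}\wedge1}$, and $\sigma$ exchanges it with $i_l$. All other tasks keep the prior. This gives (19), where $\xi$ collects the terms $\frac12\alpha_i\Delta_i(f_1)$ and
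$$\beta_l=\tfrac12\alpha_{[j]}\sqrt{k_{j,(l)}\wedge1}\ d_j(y,h_l).$$
Since $\log(en_j/l)\le y2^j$, each $\beta_l$ is at least a constant times the $l$-th summand of $\mathrm{Leak}_j$. These summands are nonincreasing and $L\ge n_j/8$, so $\sum_l\beta_l\gtrsim\mathrm{Leak}_j$.

*Case (B).* Discard the groups with $r_{i_l}=0$. In each remaining group, make all members two-model tasks of level $r_{i_l}$. Exactly one member keeps the prior. On $E_l$ this is a lucky follower, which $\sigma$ exchanges with $i_l$. Otherwise it is the leader. All other members move to $f_0$. They have training risk zero and complexity $\log2\le1$, so they fit the followers' entries of the profile.

The group contributes at least
$$\beta_l1_{E_l}+\tfrac12\alpha_{i_l}\Delta_{i_l}(f_1)1_{E_l^c},\qquad\beta_l=\tfrac12\alpha_{[j]}\,d_j(r_{j,(l)},h_l).$$
The event $E_l$ is independent of the leader's sample. The second summand therefore has mean zero and variance at most $\alpha_{i_l}^2q_{i_l}/m_{i_l}$. Different groups are independent, so (19) holds. As in case (A), the first $L$ ranks carry a constant fraction of a nonincreasing sum, so
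$$\mathrm{Leak}_j\le\alpha_{[j]}\sum_{l=1}^{n_j}\sqrt{r_{j,(l)}2^{-j}\log\frac{en_j}l}+2\alpha_{[j]}n_j2^{-j}\lesssim\sum_l\beta_l+\alpha_{[j]}n_j2^{-j}.$$
The last term is at most a constant times this class's share of $\mathrm{Own}$, because every eligible task has $\psi_{m_i}(r_i,k_i)\ge1/m_i$.

Carrying out these constructions in all regular classes at once gives
$$\sum_{j:\ G_j\text{ regular}}\mathrm{Leak}_j(r,k)\lesssim\mathrm{Gap}+\mathrm{Own}(r,k)\lesssim\mathrm{Gap}.\qquad\blacksquare$$
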